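\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Hh}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Hotelling's Two-Sample Problem under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of Hotelling's problem under local differential privacy. Two Gaussian samples in $\R^d$ share an unknown covariance matrix of condition number at most $\kappa$, and we wish to detect a difference in means of Mahalanobis length $\rho\le1$. For $\kappa$ between a fixed power of $d$ and $\exp(e^d)$, the number of users required by sequentially interactive $\varepsilon$-private tests is of exact order $(d/\rho^2+d^3\log\kappa)/\varepsilon^2$, and a permutation test attains it. Goodness-of-fit testing costs only the first term, whereas non-interactive tests cost $\kappa$ times the first term. The second term is a threshold: below it, distributions lying a power of $\kappa$ standard deviations apart cannot be distinguished. The same threshold governs private least squares. Our main tool is a bound on how fast a private mechanism can learn a regression matrix, which holds however small the noise is.
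\end{abstract}

\section{Introduction}

\subsection{Background}

Minimax rates for two-sample testing under local differential privacy (LDP) are known for multinomial distributions and for smooth densities (Canonne and Sun, 2024; Mun et al., 2024; Kent et al., 2025). Kent et al.\ (2025) calibrate their tests by permutation and take their lower bounds from the goodness-of-fit problem, in which one distribution is known (see Berrett and Butucea, 2020; Acharya et al., 2022). They point out that this reduction loses nothing in their settings. Knowing one distribution does not improve the rate, and neither does enlarging the larger sample. It is natural to ask whether local privacy always hides the cost of an unknown null in this way.

We study this question in the problem of Hotelling (1931), which is to compare two Gaussian means when the common covariance is unknown. Without privacy the covariance is cheap. The $T^2$ test is affine invariant and succeeds with $O(d+d^{1/2}/\rho^2)$ observations, however badly conditioned the data are (see Bai and Saranadasa, 1996). Under central privacy, Dunsche et al.\ (2022) give a version of this test, and Brown et al.\ (2021) estimate a mean in Mahalanobis distance without paying for private covariance estimation. Under local privacy, univariate Gaussians are treated by Joseph et al.\ (2019), but we know of no minimax result for Hotelling's problem.

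The obstacle is the lower bound. A large Mahalanobis difference can lie in a direction of very small variance, and one must show that no adaptive strategy finds that direction cheaply. Bounds on the private Fisher information (Barnes et al., 2020) scale with the variance of the score, so they become vacuous as the covariance approaches singularity.

\subsection{Contributions}

Our contributions are as follows.
\begin{enumerate}
\item We find the interactive sample complexity of Hotelling's problem up to constants in the ill-conditioned regime (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). At constant separation it is $d^3\log\kappa/\varepsilon^2$, against $d/\varepsilon^2$ for goodness-of-fit. With unequal samples, the threshold depends only on the larger sample, and the rate above it only on the smaller.
\item We find the non-interactive rate when shared randomness is allowed. The dependence on $\kappa$ is then linear, so interaction improves it exponentially.
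\item We show that $d^3\log\kappa/\varepsilon^2$ is also the cost of least squares with an unknown Gaussian design, when the aim is to come within a constant factor of the best prediction error (Proposition~\ref{prop:ls}).
\item We develop a lower bound method for nearly singular models (Section~\ref{sec:growth}). It tracks a log-determinant of the frequencies present in the square root of the posterior density.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline\hline
Non-private ($T^2$ test) & Goodness-of-fit & Non-interactive & Interactive\\ \hline
\rule{0pt}{22pt}$d+\dfrac{d^{1/2}}{\rho^2}$ & $\dfrac{d}{\varepsilon^2\rho^2}$ & $\dfrac{\kappa d}{\varepsilon^2\rho^2}$ & $\dfrac{d}{\varepsilon^2\rho^2}+\dfrac{d^3\log\kappa}{\varepsilon^2}$\\[9pt] \hline
\end{tabular}
\caption{Sample sizes in the setting of Corollary~\ref{cor:main}. The last three entries are under local privacy. No logarithmic factors are hidden.}
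\end{table}

\subsection{Notation}

The letters $C,c$ denote positive absolute constants whose values may change. The error probabilities satisfy $\alpha+\beta\le1/2$, and we put $\ell=\log\{1/(\alpha\beta)\}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm.

For a function $\phi$ of a matrix $A$ with $k$ rows, $\|\phi\|$ is its $L_2$-norm and $\hat\phi(\Xi)$ is its unitary Fourier transform. Thus $\partial_{ia}=\partial/\partial A_{ia}$ corresponds to multiplication by $\mathrm i\,\Xi_{ia}$. For a scalar or matrix function $M$, we write $M(\Xi)\phi$ for the function with transform $M\hat\phi$. Products of operators act from right to left. If $\Psi$ has $k$ rows, then $\dv\Psi$ has $a$-th row $\sum_i\partial_{ia}\Psi_{i\cdot}$, so that $\|\dv\Psi\|=\|\Xi^T\Psi\|$.

A measurable real function $f(u,y)$ with $y\in\R^k$ is \emph{regular} if $|f|\le1$ and its $y$-derivatives of every order exist and are bounded. The symbols $\nabla f$ and $\Delta f$ refer to $y$. None of our constants depends on the bounds for these derivatives.

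\section{Problem Setup}

\subsection{Local Differential Privacy with Two Samples}

Let $\varepsilon\in(0,1]$ and $n_1\le n_2$. There are $n_1$ users holding draws from $P_X$ and $n_2$ users holding draws from $P_Y$, all independent. The $n=n_1+n_2$ users speak once each, in any fixed order. User $t$, holding $x$, releases $Z_t\sim Q_t(\cdot\mid x,Z_{1:t-1})$ in a standard Borel space, where
\[
Q_t(\cdot\mid x,z_{1:t-1})\le e^\varepsilon Q_t(\cdot\mid x',z_{1:t-1})\quad\text{for all }x,x',z_{1:t-1}.
\]
We call such a mechanism \emph{interactive}. It is \emph{non-interactive} if the $Q_t$ ignore earlier messages. We allow non-interactive mechanisms a public random seed, which only strengthens the lower bound.

Kent et al.\ (2025) require the two samples to speak in parallel, and our lower bounds cover that order. When $n_1=n_2$ our procedures can also be run in it, by leaving the first half of the first sample silent.

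Fix $x_0$ and put $\lambda_t=Q_t(\cdot\mid x_0,z_{1:t-1})$. Then $Q_t$ has a jointly measurable density $q_t(z\mid x)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $\lambda_t$ (cf.\ Butucea et al., 2023, Lemma B.3). We suppress its dependence on earlier messages. Note that $|q_t-1|\le2\varepsilon$. If $p$ and $p'$ are mixtures over $x$ of these densities, then
\begin{equation}\label{eq:kl}
\mathrm{KL}(p,p')\le\chi^2(p,p')\le e\int(p-p')^2\,d\lambda_t.
\end{equation}
For $x\in[-1,1]$, the randomised response $\mathrm{RR}(x)$ is a sign with mean $x/c_\varepsilon$, where $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. Releasing it is $\varepsilon$-LDP.

\subsection{Hotelling's Problem}

For $\kappa\ge1$, let
\[
\mathcal P_{d,\kappa}=\{N(\mu,\Sigma):\ |\mu|\le1,\ \kappa^{-1}I_d\preceq\Sigma\preceq I_d\}.
\]
Suppose that $P_X=N(\mu_X,\Sigma)$ and $P_Y=N(\mu_Y,\Sigma)$ lie in $\mathcal P_{d,\kappa}$, with all three parameters unknown. We test
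\[
\mathrm H_0:\mu_X=\mu_Y\quad\text{vs}\quad\mathrm H_1:|\Sigma^{-1/2}(\mu_X-\mu_Y)|\ge\rho.
\]
The radius $\rho^*_{\mathrm I}$ is the infimum of those $\rho$ for which some interactive mechanism and test have worst-case type-I and type-II errors at most $\alpha$ and $\beta$. The radius $\rho^*_{\mathrm{NI}}$ is its non-interactive counterpart. In the goodness-of-fit problem, $P_Y$ is given.

\section{Bounds on Information Growth}\label{sec:growth}

This section states the two tools behind the main lower bound. Both are proved in Appendix~\ref{app:growth}.

Let $k\ge8$ and $m=2k$, and let $A\in\R^{k\times2m}$ have prior density $\phi_0^2$. Suppose that user $t$ holds $(U_t,AU_t+N_t)$. Here $U_t\sim N(0,I_{2m})$, the noise $N_t$ has a known non-degenerate Gaussian law, and $A,U_1,N_1,U_2,\ldots$ are independent.

For the analysis only, we generate the design as $U_t=\chi_tO_t'u_t$. The matrix $O_t=(O_t',O_t'')$ is uniform on the orthogonal group of $\R^{2m}$ and is split into two blocks of $m$ columns. Independently, $u_t$ is uniform on the unit sphere of $\R^m$ and $\chi_t^2$ is chi-squared with $2m$ degrees of freedom. The mechanism does not see $O_t$. Let $\phi_t\ge0$ be the square root of the posterior density of $A$ given $(O_{1:t},Z_{1:t})$, and define
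\[
\mathcal L(\phi)=\int\log\det(I+\Xi\Xi^T)\,|\hat\phi(\Xi)|^2\,d\Xi .
\]

\begin{theorem}\label{thm:growth}
For every interactive mechanism, whatever the noise laws,
\[
\E\,\mathcal L(\phi_n)\le\mathcal L(\phi_0)+\frac{Cn\varepsilon^2}{m^2}.
\]
\end{theorem}

To interpret this, suppose that the posterior determines $w^TA$ to a very small accuracy $\delta$ for $r$ orthonormal vectors $w$. Then $\phi_n$ contains frequencies of order $1/\delta$ in those directions, and $\mathcal L(\phi_n)$ is roughly $2r\log(1/\delta)$. The theorem charges order $m^2\log(1/\delta)/\varepsilon^2$ users for each direction, even when the directions are chosen adaptively.

The second result says that a bounded query can be sensitive to small shifts of the response only in directions where the frequency is already high.

\begin{proposition}\label{prop:shift}
Let $F$ be regular on $\R^{2m}\times\R^k$, and let $b(A)=\E\nabla F(U,AU)$ with $U\sim N(0,I_{2m})$. For all $s\ge1$ and $\phi\in L_2(\R^{k\times2m})$,
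\[
\|b^T(sI+\Xi\Xi^T)^{-1}\phi\|\le Cs^{-1/2}\|\phi\|.
\]
\end{proposition}

Tracking a learner's knowledge in the Fourier domain is an idea from quantum query complexity (Zhandry, 2019). The smoothing produced by averaging over $U$ is a form of velocity averaging (Golse et al., 1988), for which we need the exact dependence on dimension. The nearest lower bounds concern nearly noiseless regression with one response and limited memory (Sharan et al., 2019; OpenAI, 2026a,b). The last of these also conditions on a projection that only the analyst sees. We do not use those results.

\section{Gaussian Case}

Write $R=\lceil\log_2(16\kappa)\rceil$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $d_0,C_0,c_0>0$ such that the following hold for $d\ge d_0$. For the upper bounds, assume that $n_1\varepsilon^2\ge C_0\ell^2$.

(i) The non-interactive radius satisfies
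\[
c\,\kappa^{1/2}\Big(\frac{d}{n_1\varepsilon^2}\wedge1\Big)^{1/2}\le\rho^*_{\mathrm{NI}}\le C\ell\Big(\frac{\kappa d}{n_1\varepsilon^2}\Big)^{1/2}.
\]

(ii) If $\kappa\ge d^{C_0}$ and $n_2\varepsilon^2\le c_0d^3\log\kappa$, then $\rho^*_{\mathrm I}\ge\kappa^{1/15}/2$.

(iii) If $n_2\varepsilon^2\ge C_0d^2R\{d+\log(R/\beta)\}$, then
\[
c\Big(\frac{d}{n_1\varepsilon^2}\wedge1\Big)^{1/2}\le\rho^*_{\mathrm I}\le C\ell\Big(\frac{d}{n_1\varepsilon^2}\Big)^{1/2}.
\]
The lower bound in (iii) holds for every $n_2$, and also when $P_Y=N(0,I_d)$ is given.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}. The upper bounds come from the procedures below, which are analysed in Appendix~\ref{app:upper}. Solving for the sample size gives the following.

\begin{corollary}\label{cor:main}
Let $d\ge d_0$, $d^{C_0}\le\kappa\le\exp(e^d)$ and $\rho\in(0,1]$. Up to constants depending only on $\alpha$ and $\beta$, the least common size $n_1=n_2$ at which separation $\rho$ can be detected is
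\[
\frac{d}{\varepsilon^2\rho^2}+\frac{d^3\log\kappa}{\varepsilon^2}\quad\text{with interaction},\qquad\frac{\kappa d}{\varepsilon^2\rho^2}\quad\text{without}.
\]
\end{corollary}

Parts (ii) and (iii) describe an abrupt transition. Below the threshold, the test cannot separate distributions whose total variation distance is nearly one. A constant factor more users in the larger sample brings the radius down to the goodness-of-fit rate. Our procedure spends these users on estimating all of $\Sigma$ within a constant factor, and part (ii) shows that answering the one yes-or-no question is no cheaper.

\begin{remark}[Comparison with Kent et al.\ (2025)]
For multinomials under $L_1$-separation, their rates correspond to $d/(\varepsilon\rho)^2$ users with interaction and $d^{3/2}/(\varepsilon\rho)^2$ without. Each equals the goodness-of-fit cost, and shared randomness already achieves the former. In Hotelling's problem the reduction to goodness-of-fit loses a factor $d^2\log\kappa$ at constant $\rho$, and shared randomness cannot replace interaction. Exponential benefits of interaction are known in classification (Daniely and Feldman, 2019).
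\end{remark}

\subsection{Testing Procedure (Non-Interactive)}\label{sec:ni}

Write $\bar x=(1,x^T)^T\in\R^{d+1}$, and let $\Phi$ be the standard normal distribution function. The procedure takes a square matrix $T$ as input. In the non-interactive case we use $T=I/2$.
\begin{enumerate}
\item Set $M=\lceil\log_2(4/\beta)\rceil$. Form $M$ disjoint blocks, each containing $\lfloor n_1/(2M)\rfloor$ users from each sample.
\item For each block, publish an independent uniform unit vector $w\in\R^{d+1}$. A user of that block holding $x$ releases $\mathrm{RR}(2\Phi(w^TT\bar x)-1)$.
\item In each block, compute the permutation $p$-value of the absolute difference between the two sample means. This is a hypergeometric tail probability.
\item Reject if some $p$-value is at most $\alpha/M$.
\end{enumerate}

\subsection{Testing Procedure (Interactive)}\label{sec:int}

We first learn $T$ from half of the larger sample. The scheme is the recursive preconditioning of Kamath et al.\ (2019), run with a variant of the vector mechanism of Duchi et al.\ (2018).
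\begin{enumerate}
\item Set $T=I/2$ and $L=432(d+1)$. Form $R$ disjoint batches of $\lfloor n_2/(2R)\rfloor$ users from the second sample, and repeat Steps 2 and 3 for each batch in turn.
\item A user holding $y$ computes $x=T\bar y$ and $H=L^{-1}xx^T\mathbf 1\{|x|^2\le L\}$. The user draws a matrix $\Gamma$ of the same size with independent $N(0,1)$ entries, and releases $\Gamma$ and $B=\mathrm{RR}(|H|\operatorname{sign}\langle\Gamma,H\rangle)$.
\item Let $\hat\Omega$ be the symmetric part of the batch average of $(\pi/2)^{1/2}Lc_\varepsilon B\Gamma$. If $\hat\Omega+I/3$ is positive definite, replace $T$ by $(\hat\Omega+I/3)^{-1/2}T$.
\item Run the test of Section~\ref{sec:ni} on fresh users with the final $T$.
\end{enumerate}
Each datum enters at most one randomised response, so both procedures are $\varepsilon$-LDP. Whenever $P_X=P_Y$, the signs within a block are conditionally i.i.d. Both tests therefore have level $\alpha$ even for non-Gaussian data.

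\subsection{Least Squares}

For $Y\sim P$ and an affine function $a$, let $\mathcal R_P(a)=\E\{Y_1-a(Y_2,\ldots,Y_d)\}^2$ be the error in predicting the first coordinate from the others. Suppose that $n$ users hold draws from $P$.

\begin{proposition}\label{prop:ls}
Let $d\ge d_0$ and $d^{C_0}\le\kappa\le\exp(e^d)$.

(i) If $n\varepsilon^2\ge Cd^3\log\kappa$, some interactive estimator satisfies $\mathcal R_P(\hat a)\le3\min_a\mathcal R_P(a)$ with probability at least $9/10$, for every $P\in\mathcal P_{d,\kappa}$.

(ii) If $n\varepsilon^2\le c_0d^3\log\kappa$, every interactive estimator satisfies $\mathcal R_P(\hat a)\ge\frac14\kappa^{2/15}\min_a\mathcal R_P(a)$ with probability at least $1/2$, for some $P\in\mathcal P_{d,\kappa}$.
\end{proposition}

\section{Conclusion}

Under local privacy, the unknown covariance in Hotelling's problem can cost far more than the test itself. We have found this cost up to constants and shown that permutation calibration adds only factors depending on the error levels.

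Two regimes remain open. Part (ii) of Theorem~\ref{thm:main} requires $\kappa\ge d^{C_0}$, and we have not optimised $C_0$ or the exponent $1/15$. For smaller $\kappa$ and constant $\rho$, our procedures use about $\min(\kappa d,d^3\log\kappa)/\varepsilon^2$ users, and we do not know whether partial whitening does better. In addition, Theorem~\ref{thm:growth} uses a fresh observation at every step, so it does not cover mechanisms that return to the same user.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Acharya, J., Canonne, C. L., Liu, Y., Sun, Z. and Tyagi, H. (2022). Interactive inference under information constraints. \emph{IEEE Trans. Inform. Theory} 68.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\item Barnes, L. P., Chen, W.-N. and \"Ozg\"ur, A. (2020). Fisher information under local differential privacy. arXiv:2005.10783.
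\item Berrett, T. B. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. \emph{NeurIPS}.
\item Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. \emph{COLT}.
\item Brown, G., Gaboardi, M., Smith, A., Ullman, J. and Zakynthinou, L. (2021). Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}.
\item Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. \emph{Ann. Statist.} 51.
\item Canonne, C. L. and Sun, Y. (2024). Private distribution testing with heterogeneous constraints: your epsilon might not be mine. arXiv:2309.06068.
\item Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. \emph{NeurIPS}.
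\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113.
\item Dunsche, M., Kutta, T. and Dette, H. (2022). Multivariate mean comparison under differential privacy. \emph{Privacy in Statistical Databases}.
\item Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76.
\item Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Hotelling, H. (1931). The generalization of Student's ratio. \emph{Ann. Math. Statist.} 2.
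\item Joseph, M., Kulkarni, J., Mao, J. and Wu, Z. S. (2019). Locally private Gaussian estimation. \emph{NeurIPS}.
\item Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. \emph{COLT}.
\item Kent, A., Berrett, T. B. and Yu, Y. (2025). Locally differentially private two-sample testing. arXiv:2505.24811.
\item Mun, J., Kwak, S. and Kim, I. (2024). Minimax optimal two-sample testing under local differential privacy. arXiv:2411.09064.
\item OpenAI (2026a). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
\item OpenAI (2026b). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.
\item Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. \emph{STOC}.
\item Zhandry, M. (2019). How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}.
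\end{list}}

\appendix
\section*{Appendices}

Appendix~\ref{app:growth} derives the results of Section~\ref{sec:growth} from a Hardy-type inequality. Appendices~\ref{app:lower} and~\ref{app:upper} contain the lower and upper bounds. Appendix~\ref{app:tech} proves the Hardy-type inequality.

\section{Information Growth}\label{app:growth}

Both proofs use the following lemma, in which the matrix has only $m$ columns.

\begin{lemma}\label{lem:hardy}
Let $u$ be uniform on the unit sphere of $\R^m$ and let $f$ be regular. For $A\in\R^{k\times m}$, let $G(A)=\E[\nabla f(u,Au)u^T]$, which is the gradient of $A\mapsto\E f(u,Au)$. For all $s\ge1$ and complex-valued $\phi\in L_2(\R^{k\times m})$,
\[
\|G^T(sI+\Xi\Xi^T)^{-1}\phi\|\le\frac{C}{ms}\,\|(1+\|\Xi\|_\op)^4\phi\|.
\]
\end{lemma}

\subsection{Splitting the Columns}

Return to $A\in\R^{k\times2m}$. Fix $s\ge1$ and an orthogonal matrix $O=(O',O'')$. The coordinates $(AO',AO'')$ have frequency variables $(\Xi O',\Xi O'')$. Put
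\begin{equation}\label{eq:split}
\Lambda=\{sI+(\Xi O'')(\Xi O'')^T\}^{1/2},\quad\Upsilon=\Lambda^{-1}\Xi O',\quad\text{so that}\quad sI+\Xi\Xi^T=\Lambda(I+\Upsilon\Upsilon^T)\Lambda.
\end{equation}
Given $\phi$, take its Fourier transform in $AO''$ only and fix $\Xi O''$, which fixes $\Lambda$. Use $\Lambda AO'$ as the remaining variable, rescaling to preserve the norm. We call the resulting function on $\R^{k\times m}$ a \emph{slice}. Its frequency variable is $\Upsilon$, and the squared norms of the slices integrate to $\|\phi\|^2$.

Multiplication by $\E f(u,AO'u)$ acts on each slice as multiplication by a function of the same form, built from the regular function $f(u,\Lambda^{-1}y)$. Its gradient in $AO'$ is $\Lambda$ times its gradient in the new variable.

For uniformly random $O$, we claim that
\begin{equation}\label{eq:moment}
\sup_\Xi\E_O(1+\|\Upsilon\|_\op)^8\le C.
\end{equation}
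Let $\mathcal V$ be a $k$-dimensional space containing the rows of $\Xi$. Then
\[
\|\Upsilon\|_\op=\sup_{w\ne0}\frac{|O'^T\Xi^Tw|}{|\Lambda w|}\le\sup_{0\ne x\in\mathcal V}\frac{|O'^Tx|}{|O''^Tx|}.
\]
The space $O^T\mathcal V$ is distributed as the column space of a standard Gaussian matrix with $m\times k$ blocks $\Gamma'$ and $\Gamma''$. So $\|\Upsilon\|_\op$ is stochastically at most $\|\Gamma'\|_\op/\sigma_{\min}(\Gamma'')$. We have the standard bound $\E\|\Gamma'\|_\op^8\le Ck^4$. Proposition 10.4 of Halko et al.\ (2011) gives
\[
\Pb\Big\{\frac1{\sigma_{\min}(\Gamma'')}\ge\frac{e(2k)^{1/2}}{k+1}\,x\Big\}\le x^{-(k+1)},\qquad x\ge1.
\]
Since $k\ge8$ and the blocks are independent, \eqref{eq:moment} follows.

\subsection{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
Condition on $(O_{1:t},Z_{1:t-1})$. The likelihood of $Z_t=z$ has the form
\[
a_z(A)^2=1+2\varepsilon\,\E f_z(u,AO_t'u).
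\]
Here $f_z(u,y)$ is the mean of $\{q_t(z\mid\chi_tO_t'u,\chi_ty+N_t)-1\}/(2\varepsilon)$ over $(\chi_t,N_t)$. It is regular because the noise is non-degenerate. We have $a_z^2\ge e^{-1}$ and $\int a_z^2\,d\lambda_t=1$. By Bayes' rule and because $\mathcal L$ is quadratic, the conditional mean of $\mathcal L(\phi_t)$ is $\int\mathcal L(a_z\phi_{t-1})\,d\lambda_t$.

Use \eqref{eq:split} with $s=1$, so that
\[
\log\det(I+\Xi\Xi^T)=2\log\det\Lambda+\log\det(I+\Upsilon\Upsilon^T).
\]
The first term is constant on each slice. Its contribution does not change, since $\int a_z^2\,d\lambda_t=1$.

For the second term, fix a slice $\psi$ of $\phi_{t-1}$. For $r\ge1$ let
\[
\mathcal M_r(\psi)=\int\tr\{\Upsilon\Upsilon^T(rI+\Upsilon\Upsilon^T)^{-1}\}|\hat\psi|^2\,d\Upsilon=\min_\Psi\big\{\|\psi I-\Psi\|^2+r^{-1}\|\dv\Psi\|^2\big\}.
\]
The minimum is over $k\times k$ matrix functions. Minimising at each frequency shows that it is attained at $\Psi=r(rI+\Upsilon\Upsilon^T)^{-1}\psi$.

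Use $a_z\Psi$ as a competitor for $a_z\psi$. We have $\dv(a_z\Psi)=a_z\dv\Psi+(\nabla a_z)^T\Psi$, where $\nabla a_z$ is the gradient in the slice variable. The cross term vanishes on integration because $\int a_z\nabla a_z\,d\lambda_t=0$. Also $\nabla a_z=\varepsilon G_z/a_z$, with $G_z$ as in Lemma~\ref{lem:hardy}. Hence
\[
\int\mathcal M_r(a_z\psi)\,d\lambda_t-\mathcal M_r(\psi)\le\frac1r\int\|(\nabla a_z)^T\Psi\|^2\,d\lambda_t\le\frac{C\varepsilon^2}{m^2r}\|(1+\|\Upsilon\|_\op)^4\psi\|^2.
\]
Now integrate against $dr/r$, using $\log(1+x)=\int_1^\infty\frac{x}{r+x}\frac{dr}r$. Then integrate over slices and average over $O_t$, which is independent of $\phi_{t-1}$. By \eqref{eq:moment}, we obtain $\E\mathcal L(\phi_t)\le\E\mathcal L(\phi_{t-1})+C\varepsilon^2/m^2$. Summing over $t$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shift}}

\begin{proof}
Write $U=\chi O'u$ and fix $(\chi,O)$. With $f(u,y)=F(\chi O'u,\chi y)$, the conditional version of $b$ is $b_{\chi,O}=\chi^{-1}\E\nabla f(u,AO'u)$.

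Let $G_a$ be the gradient in $AO'$ of $\E[u_af(u,AO'u)]$. Since $\sum_au_a^2=1$, we have $b_{\chi,O}=\chi^{-1}\sum_{a=1}^mG_ae_a$. Write $G_a=\Lambda\tilde G_a$, where $\tilde G_a$ is the gradient in the slice variable. By \eqref{eq:split}, on a slice $\psi$,
\[
G_a^T(sI+\Xi\Xi^T)^{-1}\psi=\{\tilde G_a^T(I+\Upsilon\Upsilon^T)^{-1}\psi\}\Lambda^{-1}.
\]
Apply Lemma~\ref{lem:hardy} and $\|\Lambda^{-1}\|_\op\le s^{-1/2}$, and sum over $a$. This gives
\[
\|b_{\chi,O}^T(sI+\Xi\Xi^T)^{-1}\phi\|\le C\chi^{-1}s^{-1/2}\|(1+\|\Upsilon\|_\op)^4\phi\|.
\]
Average over $(\chi,O)$, using \eqref{eq:moment} and $\E\chi^{-1}\le1$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We hide a direction of tiny variance in the residuals of an unknown regression. The mechanism can examine the residuals only along directions in which it has learned the regression. This reduces the problem to locating a vector by adaptive linear queries, in the spirit of the matrix--vector lower bounds of Braverman et al.\ (2020).

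\begin{proof}
\textbf{Step 1 (Construction).} Put $k=\lfloor d/5\rfloor$, $m=2k$ and
\[
K=\kappa^{1/15},\qquad\eta=K^{-2},\qquad\delta=K^{-5},\qquad\theta_0=0,\qquad\theta_1=K^{-1}.
\]
For suitable $d_0,C_0,c_0$, the number $K$ exceeds any given absolute constant, and $d\le K$ and $n\varepsilon^2\le K$.

Let $v$ be uniform on the unit sphere of $\R^k$. Independently, let $A\in\R^{k\times2m}$ have density $\phi_0^2$, where $\phi_0=\prod_{i,a}d^{1/2}\cos(\pi dA_{ia}/2)$ on $\max|A_{ia}|\le1/d$ and $\phi_0=0$ elsewhere. Then $\|A\|_\op\le1$ and $\|\partial_{ia}\phi_0\|^2=\pi^2d^2/4$. Concavity of the logarithm gives
\begin{equation}\label{eq:init}
\mathcal L(\phi_0)\le k\log(1+m\pi^2d^2/2)\le4k\log d.
\end{equation}

For $j\in\{0,1\}$, let $\nu_j=N(\theta_jv,I_k-(1-\eta^2)vv^T)$. Take independent $U\sim N(0,I_{2m})$, $\xi\sim\nu_j$ and $\zeta\sim N(0,I_k)$, and set
\[
V=AU+\delta\xi+\delta\eta\zeta.
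\]
Let $P_j$ be the law of $(V,U,U')/3$, where $U'$ consists of $d-5k$ further independent standard normals. The common covariance of $P_0$ and $P_1$ lies between $\delta^2\eta^2I/18\succeq\kappa^{-1}I$ and $I$, so both belong to $\mathcal P_{d,\kappa}$. Their Mahalanobis distance is $\theta_1/(2^{1/2}\eta)=K/2^{1/2}$.

Let $\Pb_j$ be the joint law of $(A,v,Z_{1:n})$ when $P_X=P_j$ and $P_Y=P_0$. Since $\alpha+\beta\le1/2$, it suffices to show that $\mathrm{TV}(\Pb_0,\Pb_1)<1/2$. We absorb $U'$ and the factor $1/3$ into the $q_t$.

\medskip\noindent
\textbf{Step 2 (Directions examined by the mechanism).} Write $\gamma=N(0,I_k)$ and define
\[
\bar q_t(z,y)=\E_{U,\zeta}\,q_t(z\mid U,AU+y+\delta\eta\zeta),\qquad
\mathcal E_t=\int\E_{\xi\sim\gamma}\big[(\nabla\bar q_t)(\nabla\bar q_t)^T(z,\delta\xi)\big]\,d\lambda_t(z).
\]
The $k\times k$ matrix $\mathcal E_t$ is a function of $(A,Z_{1:t-1})$ alone. Gaussian smoothing gives $|\nabla\bar q_t|\le2\varepsilon/(\delta\eta)$. With $\mathcal S_t=\mathcal E_1+\cdots+\mathcal E_t$, it follows that $\|\mathcal S_n\|_\op\le K^{16}$.

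We build an orthonormal list $w_1,w_2,\ldots$, initially empty, and write $\Pi$ for the projection onto its span. Just before user $t$ speaks, as long as $\Pi^\perp\mathcal S_t\Pi^\perp$ has an eigenvalue above $K^5$, append a corresponding unit eigenvector by a fixed measurable rule. Call the resulting projection $\Pi_t$, and let $N$ be the rank of $\Pi_n$.

There are at most $k+1$ periods during which $\Pi_t$ is constant. The stopping rule at the end of each period shows that, for every $A$ and every transcript,
\begin{equation}\label{eq:resid}
\sum_{t=1}^n\tr(\Pi_t^\perp\mathcal E_t)\le(k+1)kK^5\le K^7.
\end{equation}

\medskip\noindent
\textbf{Step 3 (The list is short).} We claim that
\begin{equation}\label{eq:short}
\Pb_0(N>k/40)\le1/10.
\end{equation}
Under $\Pb_0$ and given $v$, we are in the setting of Section~\ref{sec:growth}. Let $\phi_n^2$ be the posterior density of $A$ given $(v,O_{1:n},Z_{1:n})$. Put
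\[
\Psi=K(KI+\Xi\Xi^T)^{-1}\phi_n,\qquad W=\Psi(A)/\phi_n(A).
\]
The matrix $W$ is almost surely defined, and is real and symmetric. Use Plancherel's theorem, the inequality $\{x/(K+x)\}^2\le\log(1+x)/\log K$, Theorem~\ref{thm:growth} and \eqref{eq:init}. They give
\[
\E|I-W|^2\le\E\|\phi_nI-\Psi\|^2\le\frac{4k\log d+Cn\varepsilon^2/m^2}{\log K}=:r_0.
\]
For fixed messages, $z$ and $\xi$, the function $A\mapsto\nabla\bar q_t(z,\delta\xi)/(2\varepsilon)$ has the form of $b$ in Proposition~\ref{prop:shift}. Applying that result with $s=K$ and $\phi=\phi_n$ for every $t$ gives
\[
\E\tr(W\mathcal S_nW)\le Cn\varepsilon^2K\le CK^2.
\]

By Markov's inequality, with probability at least $9/10$ we have both $|I-W|^2\le20r_0$ and $\tr(W\mathcal S_nW)\le K^3/4$. On this event $W$ has at most $80r_0$ eigenvalues below $1/2$. The compression of $\mathcal S_n$ to the span of the other eigenvectors has trace at most $K^3$. So $\mathcal S_n$ has at most $80r_0$ eigenvalues above $K^3$.

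If $w_i$ was appended at time $t$, let $x_i=\mathcal S_tw_i/(w_i^T\mathcal S_tw_i)^{1/2}$. By Cauchy--Schwarz, $x_ix_i^T\preceq\mathcal S_t\preceq\mathcal S_n$, and so $\sum_{i\le N}x_ix_i^T\preceq K\mathcal S_n$. Moreover, $x_i$ lies in the span of $w_1,\ldots,w_i$ and $\langle x_i,w_i\rangle^2>K^5$. Bounding the Gram determinant of the $x_i$ from both sides yields
\[
K^{5N}\le\det\big(\langle x_i,x_{i'}\rangle\big)_{i,i'\le N}\le K^{4N+13\cdot80r_0}.
\]
Thus $N\le1040r_0$. The hypotheses give $r_0\le Ck(C_0^{-1}+c_0)$, so \eqref{eq:short} holds for large $C_0$ and small $c_0$.

\medskip\noindent
\textbf{Step 4 (Discarding the other directions).} Given $A$, $v$ and the past, a user with distribution $P_j$ emits a message with density $p_{t,j}(z)=\E_{\xi\sim\nu_j}\bar q_t(z,\delta\xi)$. Define $\tilde\Pb_0$ and $\tilde\Pb_1$ by using instead
\[
\tilde p_{t,j}(z)=\E_{\xi\sim\nu_j}\tilde q_t(z,\xi),\qquad\tilde q_t(z,\xi)=\E_{\xi'\sim\gamma}\,\bar q_t\big(z,\delta(\Pi_t\xi+\Pi_t^\perp\xi')\big).
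\]
We have $d\nu_j/d\gamma\le\eta^{-1}\exp\{\theta_j^2/(2-2\eta^2)\}\le2/\eta$. Jensen's inequality and the Gaussian Poincar\'e inequality in the range of $\Pi_t^\perp$ give
\[
\int(p_{t,j}-\tilde p_{t,j})^2\,d\lambda_t\le\frac2\eta\int\E_{\xi\sim\gamma}\{\bar q_t(z,\delta\xi)-\tilde q_t(z,\xi)\}^2\,d\lambda_t\le\frac{2\delta^2}\eta\tr(\Pi_t^\perp\mathcal E_t).
\]
By \eqref{eq:kl}, \eqref{eq:resid} and the chain rule, $\mathrm{KL}(\Pb_j,\tilde\Pb_j)\le2e/K$. Pinsker's inequality gives $\mathrm{TV}(\Pb_j,\tilde\Pb_j)\le CK^{-1/2}$ for $j\in\{0,1\}$.

\medskip\noindent
\textbf{Step 5 (The hidden direction is missed).} Under $\tilde\Pb_0$, consider an observer who sees $A$, the messages, and each $\langle w_i,v\rangle$ as $w_i$ is appended. Each new $w_i$ is determined by what the observer has seen. The law of $Z_t$ depends on $v$ only through $\Pi_tv$, because the law of $\Pi_t\xi$ does.

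By induction, $\Pi^\perp v$ is always conditionally uniform on its sphere. Complete the list to a basis at the end, by any rule based on the observations. Then $(\langle w_i,v\rangle)_{i\le k}$ is a uniform unit vector, and so
\begin{equation}\label{eq:miss}
\tilde\Pb_0\Big(\sum_{i\le r}\langle w_i,v\rangle^2>\frac12\Big)\le\frac{2r}k\quad\text{for every }r\le k.
\end{equation}
Let $\tau$ be the first $t$ with $|\Pi_tv|^2>1/2$. From \eqref{eq:short}, \eqref{eq:miss} and Step 4, we get $\tilde\Pb_0(\tau\le n)\le3/20+CK^{-1/2}$.

For $t<\tau$, the covariance of $\Pi_t\xi$ is at least $\Pi_t/2$. Its laws under $\nu_0$ and $\nu_1$ are therefore within total variation $\theta_1/2$, and $|\tilde p_{t,1}-\tilde p_{t,0}|\le2\varepsilon\theta_1$. Let $\Pb'$ use the message densities of $\tilde\Pb_1$ before time $\tau$, and those of $\tilde\Pb_0$ from then on. By \eqref{eq:kl},
\[
\mathrm{KL}(\tilde\Pb_0,\Pb')\le4en_1\varepsilon^2\theta_1^2\le4e/K.
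\]
Also $\mathrm{TV}(\Pb',\tilde\Pb_1)\le\Pb'(\tau\le n)\le\tilde\Pb_0(\tau\le n)+CK^{-1/2}$. Combining these bounds with Step 4 gives
\[
\mathrm{TV}(\Pb_0,\Pb_1)\le3/20+CK^{-1/2}<1/2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ls}(ii)}

\begin{proof}
Take $P=P_0$ above. The factor $1/3$ does not affect ratios of risks, so we omit it. The residual $v^T(V-AU)/v_1$ shows that the least risk is at most $2\delta^2\eta^2/v_1^2$.

The residual of $\hat a$ has a coefficient vector $\hat w$ on $V$ with $\hat w_1=1$. Its risk is therefore at least $\delta^2(|\hat w|^2-\langle\hat w,v\rangle^2)$. Complete the list in Step 5 so that $\hat w$ lies in the span of $w_1,\ldots,w_{N+1}$. By \eqref{eq:short}, \eqref{eq:miss} and Step 4, this risk is at least $\delta^2/2$ outside an event of probability $3/20+2/k+CK^{-1/2}$.

Finally, $\Pb(|v_1|<1/K)\le k^{1/2}/K$. So the ratio of risks is at least $K^2/4$ with probability greater than $1/2$ under the prior, and hence for some $(A,v)$.
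\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:main}(i) and (iii)}

We use a hidden-direction Hermite expansion, as in Diakonikolas et al.\ (2017).

\begin{proof}
Let $v$ now be uniform on the unit sphere of $\R^d$. For $\eta\in(0,1]$ and $\theta\in[0,1]$, let $P_{\theta,v}=N(\theta v,I-(1-\eta^2)vv^T)$. We claim that for measurable $|h|\le1$,
\begin{equation}\label{eq:herm}
\E_v\Big(\int h\,dP_{\theta,v}-\int h\,dP_{0,v}\Big)^2\le C\theta^2/d.
\end{equation}
Let $H_j$ be the orthonormal Hermite polynomials and let $X\sim N(0,I_d)$. Expanding the likelihood ratio gives $\int h\,dP_{\theta,v}=\sum_jc_j(\theta)g_j(v)$, where
\[
c_j(\theta)=\E H_j(\theta+\eta X_1),\qquad g_j(v)=\E[h(X)H_j(v^TX)].
\]
Cram\'er's inequality $|H_j(x)|\le1.09e^{x^2/4}$ and the identity $H_j'=j^{1/2}H_{j-1}$ give $|c_j(\theta)-c_j(0)|\le Cj^{1/2}\theta$.

We have $\E H_j(v^TX)H_j(v'^TX)=\langle v,v'\rangle^j$. This kernel on the sphere has operator norm $\sigma_j$, with $\sigma_1=1/d$ and, by Schur's test, $\sigma_j\le\E|v_1|^j$. Hence $\E g_j^2\le\sigma_j\E h_j^2$, where $h_j$ is the degree-$j$ Hermite component of $h$. Since $\sum_j\E h_j^2\le1$, Cauchy--Schwarz bounds the left side of \eqref{eq:herm} by
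\[
C\theta^2\sum_{j\ge1}j\sigma_j\le C\theta^2\Big\{\frac1d+8\,\E\frac{v_1^2}{(1-v_1^2)^2}\Big\}=C\theta^2\Big\{\frac1d+\frac{8(d-2)}{(d-3)(d-5)}\Big\}.
\]
This proves the claim.

Compare the null $(P_{0,v},P_{0,v})$ with the alternative $(P_{\theta,v},P_{0,v})$, whose separation is $\theta/\eta$. For (i), take $\eta=\kappa^{-1/2}$ and condition on the seed. For (iii), take $\eta=1$, so that the null transcript is independent of $v$. In both cases the channel used by each user is independent of $v$ under the null.

By \eqref{eq:kl}, \eqref{eq:herm} and the chain rule, the divergence from the null transcript law to the alternative has mean at most $Cn_1\varepsilon^2\theta^2/d$. Take $\theta=c\{d/(n_1\varepsilon^2)\wedge1\}^{1/2}$. For some $v$, the total variation distance is then below $1/2$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

Let $\Omega=\E\bar Y\bar Y^T$ for $Y\sim P_Y$. Block factorisation shows that $I/(4\kappa)\preceq\Omega\preceq4I$, and that the lower right block of $\Omega^{-1}$ is $\Sigma^{-1}$. Write $\Omega_T=T\Omega T^T$ and $\mu_T=T(\bar\mu_X-\bar\mu_Y)$.

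\subsection{Non-Interactive Method}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), upper bound]
We show that the test of Section~\ref{sec:ni} has power at least $1-\beta/2$ whenever
\begin{equation}\label{eq:power}
\Omega_T\preceq I\quad\text{and}\quad n_1\varepsilon^2(|\mu_T|^2/d\wedge1)\ge C\ell^2.
\end{equation}
A uniform unit vector satisfies $|w^T\mu_T|\ge|\mu_T|/\{2(d+1)^{1/2}\}$ with probability at least $1/2$. So some block has this property with probability at least $1-\beta/4$.

In that block, $w^TT\bar Y\sim N(a,\sigma^2)$ with $a^2+\sigma^2\le1$, and $w^TT\bar X$ has the same law shifted by $w^T\mu_T$. The mean of $\Phi$ under $N(a,\sigma^2)$ is $\Phi\{a/(1+\sigma^2)^{1/2}\}$. The means of the released signs therefore differ by at least $g=c\varepsilon(|\mu_T|/d^{1/2}\wedge1)$.

Let $n'=\lfloor n_1/(2M)\rfloor$. By Hoeffding's inequality, the observed difference is at least $g/2$ with probability at least $1-e^{-n'g^2/16}$. In that case, the version for sampling without replacement (Hoeffding, 1963, Section 6) bounds the permutation $p$-value by $2e^{-n'g^2/32}$. Under \eqref{eq:power}, the first exponential is at most $\beta/4$ and the second bound is at most $\alpha/M$.

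For $T=I/2$ we have $\Omega_T\preceq I$ and $|\mu_T|\ge\rho/(2\kappa^{1/2})$, which gives the result.
\end{proof}

When $P_Y$ is given, take $T=\Omega^{-1/2}$ and simulate the second sample. Then $|\mu_T|\ge\rho$, and \eqref{eq:power} gives the goodness-of-fit entry of Table 1.

\subsection{Interactive Method}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii), upper bound, and Proposition~\ref{prop:ls}(i)]
Suppose that a round begins with $\Omega_T\preceq I$. Since $\E[\Gamma\operatorname{sign}\langle\Gamma,H\rangle\mid H]=(2/\pi)^{1/2}H/|H|$ for $H\ne0$, we have $\E\hat\Omega=\E[xx^T\mathbf 1\{|x|^2\le L\}]$. For unit $w$ we have $\E(w^Tx)^4\le3$, and $\Pb(|x|^2>L)\le1/432$. Cauchy--Schwarz gives $\|\E\hat\Omega-\Omega_T\|_\op\le1/12$.

Next, $|B\,w^T\Gamma w|$ is the modulus of a standard normal. So $w^T\hat\Omega w$ is an average of independent sub-Gaussian variables of scale $Cd/\varepsilon$. Take a union bound over a $1/4$-net of the sphere, of size $9^{d+1}$. It gives $\|\hat\Omega-\E\hat\Omega\|_\op\le1/12$ with probability at least $1-\beta/(2R)$, provided that the batch has $Cd^2\{d+\log(R/\beta)\}/\varepsilon^2$ users. Our assumption on $n_2$ ensures this.

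On this event, $\Omega_T\prec\hat\Omega+I/3\preceq\Omega_T+I/2$. The update therefore preserves $\Omega_T\preceq I$. If $\sigma$ and $\sigma'$ are the least eigenvalues of $\Omega_T$ before and after it, then $1/\sigma'\le1+1/(2\sigma)$. Initially $1/\sigma\le16\kappa$. After $R$ rounds, with probability at least $1-\beta/2$,
\[
I/3\preceq\Omega_T\preceq I.
\]
Then $T^TT\succeq\Omega^{-1}/3$, so $|\mu_T|^2\ge\rho^2/3$, and \eqref{eq:power} proves (iii).

For least squares, take $\beta=1/5$. The risk is the quadratic form of $\Omega$ in the coefficients of the residual, and $\Omega\preceq(T^TT)^{-1}\preceq3\Omega$. Minimising the form of $(T^TT)^{-1}$ instead loses at most a factor of three.
\end{proof}

\section{Technical Lemmata}\label{app:tech}

Throughout this appendix, $A\in\R^{k\times m}$ with $m=2k\ge16$, the vector $u$ is uniform on the unit sphere of $\R^m$, and $f$ is regular. We call $\phi$ \emph{band-limited} if $\hat\phi(\Xi)=0$ whenever $\|\Xi\|_\op>1$.

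Tensors such as $h=\nabla^l\Delta^pf$ are always evaluated at $(u,Au)$. We regard them as functions of $A$ with values in $L_2$ of the sphere, so that $\partial_{ia}h=u_a\partial_ih$. Let $\Hh_j$ project, in the variable $u$, onto the spherical harmonics of degree $j$.

\subsection{Derivatives Against Band-Limited Functions}

We first give a crude bound and then sharpen it.

\begin{lemma}\label{lem:crude}
Let $\phi$ be band-limited, $j\le4$ and $h=\nabla^l\Delta^pf$ with $l+2p\le4$. Then $\psi=(\Hh_jh)\phi$ satisfies
\[
\|\psi\|\le C\|\phi\|\quad\text{and}\quad\big\|\,\|\Xi\|_\op\psi\big\|\le2\|\psi\|+C2^{-m/4}\|\phi\|.
\]
\end{lemma}

\begin{proof}
Fix $u$ and let $\psi_u=h(u,Au)\phi$. The operator $\mathsf d_i=\sum_au_a\partial_{ia}$ has multiplier $\mathrm i(\Xi u)_i$, and $(\partial_if)\phi=\mathsf d_i(f\phi)-f\mathsf d_i\phi$. Iterating this identity writes $\psi_u$ as a sum of at most $16$ terms.

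In each term, some factors $\mathsf d$ act on $\phi$, the result is multiplied by $f$, and the remaining factors act afterwards. The first two operations do not increase the norm. The last has a multiplier of norm at most $(1+\|\Xi\|_\op)^4$. Both statements remain true when pairs of indices are contracted, because every factor is the same vector $\Xi u$. Hence
\begin{equation}\label{eq:crude}
\int(1+\|\Xi\|_\op)^{-8}|\hat\psi_u(\Xi)|^2\,d\Xi\le C\|\phi\|^2.
\end{equation}

A function of $Au$ commutes with every multiplier that depends only on $\Xi(I-uu^T)$. So $\hat\psi_u(\Xi)=0$ unless $\|\Xi(I-uu^T)\|_\op\le1$. Suppose that $\|\Xi\|_\op=r>2$, with top right singular vector $x$. The condition then forces $1-\langle u,x\rangle^2\le r^{-2}$. This event has probability at most $r^{1-m}$, because $1-\langle u,x\rangle^2$ has the $\mathrm{Beta}((m-1)/2,1/2)$ law.

The squares of an orthonormal basis of degree-$j$ harmonics sum to the dimension of that space, which is at most $m^4$. By Cauchy--Schwarz,
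\[
|\hat\psi(\Xi)|^2\le m^4r^{1-m}\,\E_u|\hat\psi_u(\Xi)|^2.
\]
Together with \eqref{eq:crude}, this gives $\int_{\|\Xi\|_\op>2}\|\Xi\|_\op^2|\hat\psi|^2\le C2^{-m/2}\|\phi\|^2$. On $\|\Xi\|_\op\le2$, use $|\hat\psi|^2\le\E_u|\hat\psi_u|^2$ and \eqref{eq:crude}. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:sharp}
If $\phi$ is band-limited, $j+l\le4$ and $l+p\le2$, then
\[
\|(\Hh_j\nabla^l\Delta^pf)\phi\|\le Cm^{-l/2}\|\phi\|.
\]
\end{lemma}

\begin{proof}
Real and imaginary parts of a band-limited function are band-limited. We may thus take $\phi$ real with $\|\phi\|=1$.

Put $b_j=j/(m+2j-2)$. If $P$ is a homogeneous harmonic polynomial of degree $j$, then on the sphere $u_aP$ has components of degrees $j\pm1$ only. The lower one is $\partial_aP/(m+2j-2)$. Euler's identity, $\sum_au_a^2=1$ and self-adjointness then give
\begin{equation}\label{eq:harm}
\sum_a\Hh_ju_a\Hh_{j+1}u_a=(1-b_j)\Hh_j,\qquad\sum_a\Hh_{j+1}u_a\Hh_ju_a=b_{j+1}\Hh_{j+1}.
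\end{equation}

We use induction on $l$. The case $l=0$ is Lemma~\ref{lem:crude}. For $l\ge1$, let $h=\nabla^{l-1}\Delta^pf$ and put
\[
Y_i=\Hh_j\partial_ih,\qquad X_a=\Hh_ju_a\Hh_{j+1}h,\qquad D_a=\sum_i\partial_{ia}Y_i=\Hh_ju_a\Delta h.
\]
By \eqref{eq:harm}, at every $A$,
\begin{gather*}
\sum_a\partial_{ia}X_a=(1-b_j)Y_i,\qquad\sum_a|X_a|^2=b_{j+1}|\Hh_{j+1}h|^2,\\
\sum_a\langle X_a,D_a\rangle=b_{j+1}\langle\Hh_{j+1}h,\Hh_{j+1}\Delta h\rangle.
\end{gather*}
Also $\sum_i\partial_{ia}(Y_i\phi^2)=2\phi\{\dv(Y\phi)\}_a-D_a\phi^2$. Integration by parts therefore gives
\begin{align*}
(1-b_j)\|Y\phi\|^2&=-\sum_{i,a}\int\langle X_a,\partial_{ia}(Y_i\phi^2)\rangle\\
&\le\|(\Hh_{j+1}h)\phi\|\Big\{2b_{j+1}^{1/2}\|\dv(Y\phi)\|+b_{j+1}\|(\Hh_{j+1}\Delta h)\phi\|\Big\}.
\end{align*}
Here $b_j\le1/2$ and $b_{j+1}\le4/m$. Lemma~\ref{lem:crude} gives $\|\dv(Y\phi)\|\le2\|Y\phi\|+C2^{-m/4}$. The induction hypothesis bounds the other two norms by $Cm^{-(l-1)/2}$. Hence
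\[
\|Y\phi\|^2\le Cm^{-l/2}\|Y\phi\|+Cm^{-l},
\]
which implies the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardy}}

\begin{proof}
\textbf{Step 1 (Band-limited functions).} The derivative of $G$ is
\[
\partial_{ja}G_{ic}=\E[u_au_c\partial_i\partial_jf]=m^{-1}\mathbf 1\{a=c\}J_{ij}+J'_{acij},
\]
where $J=\Hh_0\nabla^2f$ and $J'_{acij}=\E[(u_au_c-m^{-1}\mathbf 1\{a=c\})\partial_i\partial_jf]$. The second and fourth moments of $u$ give
\[
|G|^2=\frac1m|\Hh_1\nabla f|^2,\qquad|J'|^2=\frac{2}{m(m+2)}|\Hh_2\nabla^2f|^2.
\]
By Lemma~\ref{lem:sharp}, every band-limited scalar function $\psi$ satisfies
\begin{equation}\label{eq:three}
\|G\psi\|\le Cm^{-1}\|\psi\|,\qquad\|J\psi\|\le Cm^{-1}\|\psi\|,\qquad\|J'\psi\|\le Cm^{-2}\|\psi\|.
\end{equation}

Let $\phi$ be band-limited with $\|\phi\|=1$, and for now allow any $s>0$. Put $\Psi=(sI+\Xi\Xi^T)^{-1}\phi$ and $\Theta=\dv\Psi$. Their entries are band-limited, and $\|\Theta\|\le\|\Psi\|\le k^{1/2}/s$. Since $\Psi$ is symmetric, we need to bound $\|\Psi G\|$.

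The $(j,j')$ entry of $\Xi\Xi^T$ acts as $-\sum_a\partial_{ja}\partial_{j'a}$. The product rule gives
\begin{equation}\label{eq:comm}
\{(sI+\Xi\Xi^T)(\Psi G)\}_{jc}=G_{jc}\phi-\sum_a\partial_{ja}E_{ac}-E'_{jc},
\end{equation}
where
\[
E_{ac}=\sum_{i,j'}(\partial_{j'a}G_{ic})\Psi_{j'i},\qquad E'_{jc}=\sum_{i,a}(\partial_{ja}G_{ic})\Theta_{ai}.
\]
At every $A$, Cauchy--Schwarz gives $|E|\le(m^{-1/2}|J|+|J'|)|\Psi|$ and $|E'|\le(m^{-1}|J|+|J'|)|\Theta|$. Applying \eqref{eq:three} to each entry of $\Psi$ and $\Theta$, we obtain
\[
\|E\|+\|E'\|\le Cm^{-3/2}k^{1/2}/s\le C/(ms).
\]
Now invert the multiplier in \eqref{eq:comm}. We have $\|(sI+\Xi\Xi^T)^{-1}\|_\op\le s^{-1}$ and $\|(sI+\Xi\Xi^T)^{-1}\Xi\|_\op\le s^{-1/2}$, so
\[
\|\Psi G\|\le Cm^{-1}(s^{-1}+s^{-3/2}+s^{-2})\le Cm^{-1}(s^{-1}+s^{-2}).
\]

\medskip\noindent
\textbf{Step 2 (General functions).} Suppose that $\hat\phi$ is supported on $\|\Xi\|_\op\le r$, with $r\ge1$. In the variable $rA$, the function $\phi$ is band-limited and $f$ remains regular. Step 1, with $s/r^2$ in place of $s$, shows that for $s\ge1$,
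\[
\|G^T(sI+\Xi\Xi^T)^{-1}\phi\|\le\frac C{rm}\Big(\frac{r^2}s+\frac{r^4}{s^2}\Big)\|\phi\|\le\frac{Cr^3}{ms}\|\phi\|.
\]
Finally, split a general $\phi$ as $\sum_{i\ge0}\phi^{(i)}$. Here $\phi^{(0)}$ has frequencies $\|\Xi\|_\op\le1$, and $\phi^{(i)}$ has frequencies $2^{i-1}<\|\Xi\|_\op\le2^i$ for $i\ge1$. By Cauchy--Schwarz,
\[
\sum_{i\ge0}2^{3i}\|\phi^{(i)}\|\le C\|(1+\|\Xi\|_\op)^4\phi\|,
\]
and the triangle inequality completes the proof.
\end{proof}

\end{document}
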